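# OPTIMAL RATES FOR QUANTILES FROM DATA WITH SMALL INDEPENDENT MEASUREMENT ERRORS OF ARBITRARY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hansmann and Kohler (2017) estimate a quantile from $n$ observations with small but otherwise arbitrary errors. We determine how far their rate can be improved when the errors are i.i.d. and independent of the data, and a separate sample of $m$ errors is available. We assume only that the mean absolute error is at most a given small $\eta$ and, as they do, that the distribution function is continuous at the quantile and grows there at least like a power $\gamma$. The minimax rate is
$$n^{-1/(2\gamma)}+\eta\log(1/\eta)+\min\{\eta^{1/(\gamma+1)},(\eta/m)^{1/(2\gamma+1)}\}.$$
On this class, independence alone does not improve the rate, even for symmetric unimodal errors. Knowing the error distribution reduces the error term to $\eta\log(1/\eta)$ for every $\gamma$, and in the worst case no further. No faster rate holds for all distributions of the class even in the pointwise sense. We find the exact constant when the logarithmic term dominates and the errors have a known, fixed shape whose characteristic function is nonzero precisely on a bounded interval. As a by-product, the constant $2e$ in Zolotarev's smoothing inequality for the Lévy distance is replaced by its optimal asymptotic value $2$.

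*Key words and phrases:* Deconvolution, Lévy distance, minimax lower bound, quantile estimation, rate of convergence.

## 1. Introduction

Consider a real random variable $X$ with cumulative distribution function (cdf.) $F$, fix $\alpha\in(0,1)$, and write
$$q=\min\{z\in\mathbb R: F(z)\ge\alpha\}$$
for its lower $\alpha$-quantile. Hansmann and Kohler (2017) study the estimation of $q$ when an i.i.d. sample $X_1,\dots,X_n$ of $X$ is replaced by data $\bar X_1,\dots,\bar X_n$, possibly depending on $n$, with
$$\frac1n\sum_{i=1}^n|\bar X_i-X_i|\to0\quad a.s.\tag{1.1}$$
They prove that no estimator is consistent for all $F$ and all such data. For their rate of convergence they assume that $F$ is continuous at $q$ and
$$|F(x)-\alpha|\ge c\,|x-q|^\gamma\quad\text{for }|x-q|\le\zeta.\tag{1.2}$$
If the average in (1.1) is $\eta$, they bound the error of the sample quantile by a term of order $n^{-1/(2\gamma)}+\eta^{1/(2\gamma)}+\sqrt\eta$, and for $\gamma=1$ they show that this cannot be improved.

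They point out that deconvolution is unavailable to them, because the errors may depend on the data and have an unknown distribution. In this paper we ask what is gained by removing these two obstacles, while keeping the conditions on $F$ and on the size of the errors as weak as theirs. We observe
$$\bar X_i=X_i+\varepsilon_i\quad(i=1,\dots,n)\qquad\text{and}\qquad\varepsilon_1',\dots,\varepsilon_m',\tag{1.3}$$
where all $X_i,\varepsilon_i,\varepsilon_j'$ are independent, and the $\varepsilon_i,\varepsilon'_j$ have a common distribution $\nu$ from
$$\mathcal N(\eta)=\Big\{\nu:\int|y|\,\nu(dy)\le\eta\Big\}.$$
The second sample may come from measuring a known reference, and we call it the calibration sample. The case $m=0$ is that of an unknown error distribution. By $m=\infty$ we mean that $\nu$ is given.

Distribution functions and quantiles in convolution models have been studied for known $\nu$ (cf., e.g., Fan (1991), Hall and Lahiri (2008), and Dattner, Goldenshluger, and Juditsky (2011)). Calibration samples are used by Neumann (1997) for densities and by Dattner, Reiß, and Trabs (2016) for quantiles; the latter is the closest statistical work. The rates in these papers require a smooth density of $X$ and a fixed $\nu$ whose characteristic function has no zeros and a prescribed decay. Shrinking errors have been treated under smoothness assumptions by Delaigle (2008) and Jochmans and Weidner (2018). Chao and Dobriban (2023) obtain minimax results for location, regression, and density estimation under small errors that may depend on the data. None of these results gives the rate under (1.2) and (1.3), where $X$ need not have a density and $F$ need not be identifiable even if $\nu$ is known.

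We first show that, without a known bound on the errors, $q$ can be estimated consistently for all $F$ and all vanishing errors exactly when $m\to\infty$ (Theorem 1). Our main result is that the optimal rate under (1.2) is
$$r=r(n,m,\eta)=n^{-1/(2\gamma)}+\eta\log\frac1\eta+\min\Big\{\eta^{1/(\gamma+1)},\Big(\frac\eta m\Big)^{1/(2\gamma+1)}\Big\}.\tag{1.4}$$
It is attained by an estimator that uses $\eta$ but not $c$, $\gamma$, or $\zeta$ (Theorem 2). The lower bound holds in the minimax sense and also in a form where $F$ does not change with $n$ (Theorem 3). For a class of known error distributions we find the exact constant of the logarithmic term (Theorem 4).

That term has a precedent in probability theory. Zolotarev (1971) showed that two distributions whose characteristic functions agree on $[-T,T]$ have Lévy distance at most $2e(\log T)/T$ for large $T$. Zaitsev (1987) showed that a logarithmic factor cannot be avoided in such inequalities. Our proofs give the optimal asymptotic constant (Corollary 2).

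We use the following notation. The constants $c,\gamma,\zeta>0$ are fixed and satisfy $c\zeta^\gamma<\min\{\alpha,1-\alpha\}$; (1.2) itself forces the weak inequality. The class $\mathcal F$ consists of all cdfs. that are continuous at $q$ and satisfy (1.2). In (1.4) we take $0<\eta\le1/e$, $\eta/0=\infty$, and $\eta/\infty=0$. For a finite signed measure $\mu$ we write $\|\mu\|$ for its total variation norm, $\varphi_\mu(t)=\int e^{ity}\mu(dy)$, and $(G*\mu)(x)=\int G(x-y)\mu(dy)$. The uniform distribution on $[-s,s]$ is $U_s$, and $\mathbf P_{F,\nu}$ denotes probability in model (1.3).

Section 2 contains the main results. Section 3 applies them to calibration experiments and to Zolotarev's inequality. The proofs follow in the supplementary materials at the end of the paper.

## 2. Main results

Denote the empirical cdf. of $\bar X_1,\dots,\bar X_n$ by $\bar F_n$. Let $\hat\nu$ be the empirical distribution of the calibration sample. For $m=0$ let $\hat\nu$ be the point mass at zero, and for $m=\infty$ let $\hat\nu=\nu$.

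### 2.1. Consistency

We begin without any condition on $F$ and without a known bound on the errors.

**Theorem 1.** *Let $m_n\in\{0,1,\dots,\infty\}$ be the size of the calibration sample. There are estimators that converge to $q$ in probability for every cdf. $F$ and every sequence of error distributions $\nu_n$ with $\int|y|\,\nu_n(dy)\to0$ if and only if $m_n\to\infty$.*

So the impossibility found in Theorem 3 of Hansmann and Kohler (2017) also occurs for triangular arrays of independent errors. A calibration sample that grows arbitrarily slowly removes it.

### 2.2. Rate of convergence

We use a minimum distance estimator in the spirit of Deely and Kruse (1968), with a distance that compares local averages at many scales. Set
$$\omega(s)=\frac1{\sqrt n}+\min\Big\{\frac\eta s,\sqrt{\frac{\eta}{ms}}\Big\},\qquad\|G\|_*=\sup_{s\ge\eta}\frac{\|G*U_s\|_\infty}{\omega(s)}.$$
Choose a cdf. $\hat F$ with
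$$\|\hat F*\hat\nu-\bar F_n\|_*\le1+\inf_{G\text{ cdf.}}\|G*\hat\nu-\bar F_n\|_*,\tag{2.1}$$
and let $\hat q$ be the lower $\alpha$-quantile of $\hat F$.

**Theorem 2.** *For every $\beta\in(0,1)$ there is a constant $C=C(\beta,c,\gamma,\zeta)$ such that, whenever $r\le1/C$,*
$$\sup_{F\in\mathcal F,\ \nu\in\mathcal N(\eta)}\mathbf P_{F,\nu}\{|\hat q-q|>Cr\}\le\beta.$$

No estimator has a better rate, even if it uses all parameters of the problem.

**Theorem 3.** *(a) There are $c_1,r_0>0$, depending only on $\alpha,c,\gamma,\zeta$, with the following property. If $r\le r_0$, then for every estimator $\tilde q$ there exist an absolutely continuous $F\in\mathcal F$ and a symmetric unimodal $\nu\in\mathcal N(\eta)$ with*
$$\mathbf P_{F,\nu}\{|\tilde q-q|\ge c_1r\}\ge1/4.$$

*(b) Let $\eta_n\to0$, let $m_n$ be arbitrary, and put $r_n=r(n,m_n,\eta_n)$. Let $\rho_n>0$ satisfy $\liminf\rho_n=0$. For every sequence of estimators $\tilde q_n$ there exist one absolutely continuous $F\in\mathcal F$ and symmetric unimodal $\nu_n\in\mathcal N(\eta_n)$ with*
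$$\limsup_{n\to\infty}\mathbf P_{F,\nu_n}\{|\tilde q_n-q|\ge\rho_nr_n\}\ge1/8.$$
*The errors can be chosen so that (1.1) holds.*

**Corollary 1.** *Let $\eta_n,m_n,r_n$ be as in Theorem 3(b), and let $\tilde r_n>0$. There are estimators with $|\tilde q_n-q|=O_{\mathbf P}(\tilde r_n)$ for every $F\in\mathcal F$ and all $\nu_n\in\mathcal N(\eta_n)$ if and only if $r_n=O(\tilde r_n)$.*

**Proof.** Sufficiency is Theorem 2. If $r_n/\tilde r_n$ is unbounded, apply Theorem 3(b) with $\rho_n=(\tilde r_n/r_n)^{1/2}$. □

**Remark 1.** For $m=0$ the rate is of order $n^{-1/(2\gamma)}+\eta^{1/(\gamma+1)}$. The sample quantile attains this under arbitrary errors of average size at most $\eta$ (see the end of Section S3). Hence assuming that the errors are i.i.d., independent of the data, symmetric, and unimodal does not change the optimal rate on $\mathcal F$.

**Remark 2.** This conclusion concerns the whole class $\mathcal F$. If $F$ has a bounded density $f$, then $\|F*\nu-F\|_\infty\le\|f\|_\infty\eta$, and for $\gamma=1$ the sample quantile already has error $O_{\mathbf P}(n^{-1/2}+\eta)$. For $\gamma>1$ the lower bound of order $\eta\log(1/\eta)$ persists for uniformly bounded densities (see the end of Section S4).

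### 2.3. The constant of the logarithmic term

Now suppose the errors have a known shape and a known, shrinking scale.

**Theorem 4.** *Let $\mathbf E|Z|=1$ and $b=\inf\{t>0:\mathbf Ee^{itZ}=0\}\in(0,\infty]$. Let $m=\infty$, and let $\nu_n$ be the distribution of $\eta_nZ$. Put $\ell_n=\eta_n\log(1/\eta_n)$, and assume $\eta_n\to0$ and $n^{-1/(2\gamma)}=o(\ell_n)$.*

*(a) For every $a>\gamma/b$ there are estimators $\tilde q_n$ with*
$$\sup_{F\in\mathcal F}\mathbf P_{F,\nu_n}\{|\tilde q_n-q|\ge a\ell_n\}\to0.$$

*(b) Suppose that $b<\infty$ and $\mathbf Ee^{itZ}=0$ for all $t\ge b$. Then for every $0<a<\gamma/b$ and all large $n$,*
$$\inf_{\tilde q}\sup_{F\in\mathcal F}\mathbf P_{F,\nu_n}\{|\tilde q-q|\ge a\ell_n\}\ge1/2.$$

**Remark 3.** In case (b) the minimax error is asymptotically $(\gamma/b)\,\eta_n\log(1/\eta_n)$, whatever the values of $\alpha$, $c$, and $\zeta$. If the characteristic function of $Z$ has no zeros, (a) shows that it is $o(\ell_n)$. We do not determine the exact constant for the supremum over all of $\mathcal N(\eta_n)$.

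## 3. Application to calibration and to a smoothing inequality

### 3.1. Application to calibration experiments

For $\gamma=1$, formula (1.4) gives three regimes.

| Size of the calibration sample | Optimal rate |
|---|---|
| $m\le\eta^{-1/2}$ | $n^{-1/2}+\sqrt\eta$ |
| $\eta^{-1/2}\le m\le\eta^{-2}/\log^3(1/\eta)$ | $n^{-1/2}+(\eta/m)^{1/3}$ |
| $m\ge\eta^{-2}/\log^3(1/\eta)$ | $n^{-1/2}+\eta\log(1/\eta)$ |

The first line is the rate of Hansmann and Kohler (2017). By Corollary 1, the error-free rate $n^{-1/2}$ is attainable if and only if
$$\eta_n=O\Big(\min\Big\{\frac1{\sqrt n\log n},\ \frac1n+\frac{m_n}{n^{3/2}}\Big\}\Big).$$
For example, let $\eta_n=n^{-3/4}$. The rate stays at $n^{-3/8}$ as long as $m_n=O(n^{3/8})$, and it reaches $n^{-1/2}$ when $m_n$ is of order $n^{3/4}$. For $\eta_n=n^{-1/2}$, even a known error distribution gives only $(\log n)/\sqrt n$ in the worst case.

For every $\gamma$, the choice $m=n$ gives the same rate as $m=\infty$. Indeed, $(\eta/n)^{1/(2\gamma+1)}$ is a weighted geometric mean of $\eta$ and $n^{-1/(2\gamma)}$.

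### 3.2. Application to the Lévy distance

The Lévy distance $L(F,G)$ is the infimum of all $h>0$ with $F(x-h)-h\le G(x)\le F(x+h)+h$ for all $x$. Zolotarev (1971) proved the following inequality, for $T>1.3$, with last term $2e(\log T)/T$.

**Corollary 2.** *For all $T>1$ and all cdfs. $F,G$, with characteristic functions $\varphi_F,\varphi_G$,*
$$L(F,G)\le\frac1\pi\int_0^T\frac{|\varphi_F(t)-\varphi_G(t)|}{t}\,dt+\frac{2(1+\log T)}T.$$
*Moreover, as $T\to\infty$,*
$$\sup\{L(F,G):\varphi_F=\varphi_G\text{ on }[-T,T]\}=(2+o(1))\frac{\log T}T.$$

## Supplementary Materials

We repeatedly use the Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart (1990). For the empirical cdf. $G_k$ of $k$ independent observations from any cdf. $G$ it states that $\mathbf P\{\|G_k-G\|_\infty>t\}\le2e^{-2kt^2}$. In particular,
$$\mathbf E\|G_k-G\|_\infty^2\le1/k.\tag{S.1}$$
We write $\hat\eta=\int|y|\,\hat\nu(dy)$, so that $\mathbf E\hat\eta\le\int|y|\,\nu(dy)$.

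### S1. Proof of Theorem 1

Let $m_n\to\infty$. As in Feldman and Tucker (1966) and Hansmann and Kohler (2017), we lower the level. Put $a=\sqrt{\hat\eta}$ and $\alpha_n=\alpha-a-m_n^{-1/4}-n^{-1/4}$. Then $a\to0$ and $\alpha_n\to\alpha$ in probability. The estimator is the lower $\alpha_n$-quantile of $\bar F_n$, or zero if $\alpha_n\le0$.

Markov's inequality gives $\hat\nu((a,\infty))\le a$. By (S.1), applied to both samples, with probability tending to one
$$\bar F_n(q+a)\ge\alpha-\nu_n((a,\infty))-n^{-1/4}\ge\alpha_n.$$
For fixed $x<q$ we have $\bar F_n(x)\le F((x+q)/2)+o_{\mathbf P}(1)$ and $F((x+q)/2)<\alpha$. Hence the estimator lies in $(x,q+a]$ with probability tending to one.

Conversely, suppose that $m_n\le M<\infty$ for infinitely many $n$, and that $\tilde q_n$ is consistent in the stated sense. Let $F$ have mass $\alpha$ at $0$ and $1-\alpha$ at $3$, so $q=0$. Let $\nu^{(j)}$ have mass $1/(2j)$ at each of $\pm1$ and the rest at $0$.

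The lower $\alpha$-quantile of $F*\nu^{(j)}$ is $1$. So there are increasing $n_j$ with $m_{n_j}\le M$ such that, for error-free data from $F*\nu^{(j)}$, we have $\tilde q_{n_j}>1/2$ with probability at least $1-1/j$. Under $(F,\nu^{(j)})$ the first sample has the same law, and the calibration sample consists of zeros with probability at least $1-M/j$. Take $\nu_{n_j}=\nu^{(j)}$, and zero errors for all other $n$. Then $\tilde q_n$ is inconsistent at $F$, a contradiction. □

### S2. Auxiliary results

**Lemma 1.** *Let $F\in\mathcal F$, $h\ge0$, and $0<\tau\le c\zeta^\gamma/2$. If a function $G$ satisfies*
$$F(x-h)-\tau\le G(x)\le F(x+h)+\tau\quad\text{for all }x,\tag{S.2}$$
*then $|\inf\{x:G(x)\ge\alpha\}-q|\le h+(2\tau/c)^{1/\gamma}$.*

**Proof.** Put $t=(2\tau/c)^{1/\gamma}\le\zeta$. By (1.2), $G(x)\le\alpha-\tau$ for $x\le q-h-t$, and $G(q+h+t)\ge\alpha+\tau$. □

If $K$ is a probability measure on $[-u,u]$ and $G$ is a cdf., then $G(x-u)\le(G*K)(x)\le G(x+u)$. Consequently, for any two cdfs. $F$ and $G$,
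$$\|(G-F)*K\|_\infty\le\tau\quad\text{implies (S.2) with }h=2u.\tag{S.3}$$

For a finite signed measure $\sigma$, the inversion formula gives
$$\sup_x|\sigma((-\infty,x])|\le\frac1\pi\int_0^\infty\frac{|\varphi_\sigma(t)|}t\,dt.\tag{S.4}$$

For $0<T<T'$ let $V=V_{T,T'}$ be the de la Vallée Poussin measure. This is the finite signed measure for which $\varphi_V$ equals $1$ on $[-T,T]$, vanishes outside $(-T',T')$, and is linear in between.

Suppose a distribution $\nu$ has a finite mean and $\varphi_\nu$ has no zero in $[-T',T']$. Then $\psi=\varphi_V/\varphi_\nu$, extended by zero, is Lipschitz continuous with compact support. Hence $\psi=\varphi_w$ for a finite signed measure $w$, and
$$\nu*w=V,\qquad\|w\|\le(\|\psi\|_2\|\psi'\|_2)^{1/2}.\tag{S.5}$$
The bound is the Carlson–Beurling inequality. It follows from the Cauchy–Schwarz inequality with weight $u^2+x^2$, Plancherel's identity, and optimization over $u$.

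The next lemma uses the continuous Dolph–Chebyshev window (cf. van der Maas (1954)).

**Lemma 2.** *Let $d,s>0$ and $0<T<T'$. There is a probability measure $k$ on $[-d,d]$ such that $K=k*U_s$ satisfies, for every cdf. $G$,*
$$\|G*K-G*K*V_{T,T'}\|_\infty\le\frac{e^{-Td}}{sT}.$$

**Proof.** Let
$$A=d\begin{pmatrix}it&0\\0&-it\end{pmatrix},\qquad B=d\begin{pmatrix}0&T\\T&0\end{pmatrix}.$$
The eigenvalues of $A+B$ are $\pm d\sqrt{T^2-t^2}$. By the Lie product formula,
$$\cosh\big(d\sqrt{T^2-t^2}\big)=\lim_{N\to\infty}\tfrac12\operatorname{tr}\big[(e^{A/N}e^{B/N})^N\big].$$
The entries of $e^{B/N}$ are positive, so each trace, as a function of $t$, is the Fourier transform of a positive measure on $[-d,d]$. By Lévy's continuity theorem there is a probability measure $k$ on $[-d,d]$ with
$$\varphi_k(t)=\frac{\cosh(d\sqrt{T^2-t^2})}{\cosh(Td)}.$$
For $|t|\ge T$ the numerator is a cosine, so $|\varphi_K(t)|\le2e^{-Td}/(s|t|)$. The function $1-\varphi_V$ vanishes on $[-T,T]$ and has values in $[0,1]$. Thus (S.4) gives the bound $(2/\pi)e^{-Td}/(sT)$. □

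The following construction shows that the exponent in Lemma 2 is the right one. Related extremal problems are studied by Logan (1965) and by Eremenko and Yuditskii (2007).

**Lemma 3.** *For every $D\ge1$ there is an odd signed measure $\mu_D$, supported outside $(-D,D)$, with $\|\mu_D\|\le2$, with $\varphi_{\mu_D}=0$ on $[-1,1]$, and with*
$$\kappa_D:=\mu_D([D,\infty))\ge\frac{e^{-D-1}}{\pi(1+D^2)}.$$

**Proof.** The function
$$R(z)=\frac1{(z^2-D^2)\cos\sqrt{z^2-D^2}}$$
is even and meromorphic. Its poles are simple and lie at $\pm D$ and $\pm x_j$, where $x_j=(D^2+y_j^2)^{1/2}$ and $y_j=(j+\frac12)\pi$ for $j\ge0$. Let $\mu_D$ give each pole a mass equal to its residue. This measure is real and odd. The residue at $D$ is $1/(2D)$, and that at $x_j$ has modulus $1/(x_jy_j)$. Hence
$$\|\mu_D\|\le\frac1D+2\sum_{j\ge0}y_j^{-2}=\frac1D+1\le2.$$

The circles $|z|=N\pi$, $N\in\mathbb N$, stay at distance $\pi/2$ from the zeros of the cosine. On them $|\cos z|$ is therefore at least a fixed positive multiple of $e^{|\operatorname{Im}z|}$, while
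$$\cos\sqrt{z^2-D^2}=\cos z+O(e^{|\operatorname{Im}z|}/N).$$
So $e^{itz}R(z)=O(N^{-2})$ on these circles for $|t|\le1$, and the residue theorem gives $\varphi_{\mu_D}(t)=0$.

Integrating $R$ around the right halves of the same discs gives
$$\kappa_D=-\frac1{2\pi}\int_{\mathbb R}R(iy)\,dy=\frac1{2\pi}\int_{\mathbb R}\frac{dy}{(y^2+D^2)\cosh\sqrt{y^2+D^2}}.$$
Restricting the last integral to $|y|\le1$ yields the lower bound. □

### S3. Proof of Theorem 2

First we check that $\hat F$ can be chosen measurably. If $L(G,G')<h$, then $\|(G-G')*\hat\nu*U_s\|_\infty\le h+h/(2s)$. Since $s\ge\eta$ and $\omega(s)\ge n^{-1/2}$, the infimum in (2.1) may be restricted to a countable set that is dense for $L$. We take the first element of this set that satisfies (2.1).

Put $\eta'=\max\{\eta,\hat\eta\}$, so that $\mathbf E\eta'\le2\eta$. Put $\Lambda=\|F*\hat\nu-\bar F_n\|_*$.

*Step 1: $\mathbf E\Lambda\le11$.* Let $H$ and $\hat H$ be the cdfs. of $\nu$ and $\hat\nu$. The function $F*\hat\nu-F*\nu$ is the convolution of $\hat H-H$ with the law of $X$. Therefore
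$$\|(F*\hat\nu-\bar F_n)*U_s\|_\infty\le\|F*\nu-\bar F_n\|_\infty+\|(\hat H-H)*U_s\|_\infty.$$
For $m=\infty$ the last term vanishes and (S.1) suffices.

For $m<\infty$ let $W=\sup_y|y|^{1/2}|\hat H(y)-H(y)|$. We have $\int|\hat H-H|\le\hat\eta+\eta\le2\eta'$. Also, the average of $|y|^{-1/2}$ over any interval of length $2s$ is at most $2/\sqrt s$. Hence
$$\|(\hat H-H)*U_s\|_\infty\le\min\{\eta'/s,\ 2W/\sqrt s\},$$
and so
$$\Lambda\le\sqrt n\,\|F*\nu-\bar F_n\|_\infty+\eta'/\eta+2W\sqrt{m/\eta},$$
where the last term is absent for $m=0$. It remains to show $\mathbf EW^2\le16\eta/m$ for $1\le m<\infty$.

Fix $u>0$. Let $p=\nu((u,\infty))$, and let $J$ be the number of calibration errors exceeding $u$. Let $S$ be the supremum distance between their empirical cdf. and the conditional cdf. of $\varepsilon_1$ given $\varepsilon_1>u$, with $S=0$ if $J=0$. Then
$$\sup_{y\ge u}|\hat H(y)-H(y)|\le|J/m-p|+JS/m.$$
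The first term has second moment at most $p/m$. By (S.1), applied conditionally on $J$, so has the second. Thus the left side has second moment at most $4p/m$. Taking $u=2^j$ and summing over $j\in\mathbb Z$ gives
$$\mathbf E\sup_{y>0}y\,|\hat H(y)-H(y)|^2\le\frac4m\sum_j2^{j+1}\nu((2^j,\infty))\le\frac{16}m\int_{(0,\infty)}y\,\nu(dy).$$
The same argument with the half-lines $(-\infty,-2^j]$ covers $y<0$. Adding the two bounds proves the claim.

*Step 2: Deconvolution.* By (2.1), $\|(\hat F-F)*\hat\nu\|_*\le2\Lambda+1$. Let $T=1/(4\eta')$ and $T'=2T$. Then $|\varphi_{\hat\nu}'|\le1/(4T)$, so $|\varphi_{\hat\nu}|\ge1/2$ on $[-T',T']$. Thus $\psi=\varphi_V/\varphi_{\hat\nu}$ satisfies $|\psi|\le2$ and $|\psi'|\le3/T$. By (S.5) there is a $w$ with $\hat\nu*w=V$ and $\|w\|\le\sqrt{24}<5$.

Take $K=k*U_s$ from Lemma 2, with $s\ge\eta$. Since
$$(\hat F-F)*K*V=\big((\hat F-F)*\hat\nu*U_s\big)*k*w,$$
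we obtain
$$\|(\hat F-F)*K\|_\infty\le5(2\Lambda+1)\,\omega(s)+\frac{2e^{-Td}}{sT}.$$

Choose $s=r$, which is at least $\eta$, and $d=4\gamma\eta'\log(1/\eta)$. By (1.4), $n^{-1/2}\le r^\gamma$, and at least one of $\eta/r$ and $\sqrt{\eta/(mr)}$ is at most $r^\gamma$. So $\omega(r)\le2r^\gamma$. Moreover $e^{-Td}=\eta^\gamma\le r^\gamma$. By (S.3), $\hat F$ satisfies (S.2) with
$$\tau=(20\Lambda+10+8\eta'/\eta)\,r^\gamma,\qquad h=(2+8\gamma\eta'/\eta)\,r.$$
By Step 1 and Markov's inequality, $\Lambda+\eta'/\eta\le13/\beta$ with probability at least $1-\beta$. On this event Lemma 1 applies if $r$ is small enough, and it gives $|\hat q-q|\le Cr$. □

For Remark 1, let $F_n$ be the empirical cdf. of the $X_i$. Arbitrary errors of average size at most $\eta$ give $\int|\bar F_n-F_n|\le\eta$. Hence $\|(\bar F_n-F)*U_s\|_\infty\le\|F_n-F\|_\infty+\eta/(2s)$. Now use (S.1), (S.3), and Lemma 1 with $s=\eta^{1/(\gamma+1)}$.

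### S4. Proof of Theorem 3

Let $\mathcal G$ be the set of probability densities $f$ for which there are $c'>c$ and $q(f)\in\mathbb R$ with
$$\int_{-\infty}^{q(f)}f=\alpha,\qquad f(x)\ge c'\gamma|x-q(f)|^{\gamma-1}\quad\text{for a.e. }x\text{ with }|x-q(f)|\le\zeta.$$
The cdf. of such an $f$ belongs to $\mathcal F$ and has quantile $q(f)$. The set $\mathcal G$ is nonempty because $c\zeta^\gamma<\min\{\alpha,1-\alpha\}$. We construct pairs that are hard to distinguish near each of its elements.

**Lemma 4.** *For $f\in\mathcal G$ and $\theta>0$ there are $c_1,r_0>0$ such that the following holds whenever $r\le r_0$. There exist $\delta\in[c_1r,\theta]$, densities $f_\pm\in\mathcal G$, and symmetric unimodal $\nu_\pm\in\mathcal N(\eta)$ with*
$$q(f_\pm)=q(f)\pm\delta,\qquad\|f_\pm-f\|_1\le\theta,$$
*such that the laws of the data under $(f_+,\nu_+)$ and $(f_-,\nu_-)$ have total variation distance at most $1/2$. If $m=\infty$, then $\nu_+=\nu_-$.*

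**Proof.** Assume $q(f)=0$ and fix $c''\in(c,c')$. Decreasing $\theta$ if necessary, assume $2\theta<\min\{\alpha,1-\alpha\}-c''\zeta^\gamma$. Define
$$g(x)=c''\gamma|x|^{\gamma-1}I_{\{|x|\le\zeta\}},\qquad g_\delta(x)=\max\{g(x-\delta),g(x+\delta)\},$$
$$u_\delta=\int_0^\infty g_\delta,\qquad s_\delta=\int_0^\delta g_\delta.$$
The function $g_\delta$ is even and converges to $g$ in $L^1$ as $\delta\to0$. Bounding the maximum by the sum gives $0<s_\delta\le c''(2\delta)^\gamma$.

Let $v_-$ and $v_+$ be the restrictions of $f-g\ge0$ to $(-\infty,-\delta)$ and $(\delta,\infty)$, normalized to be probability densities. Put
$$f_\delta=g_\delta+(\alpha-u_\delta)v_-+(1-\alpha-u_\delta)v_+.$$
For small $\delta$ this is a probability density in which both coefficients are at least $\theta$. Its cdf. equals $\alpha\pm s_\delta$ at $\pm\delta$, and $f_\delta\to f$ in $L^1$.

We distinguish three cases according to the largest of the three terms in (1.4). In each case $\delta$ is a constant multiple of that term. So $\delta$ is of order $r$, and it is as small as needed when $r_0$ is small.

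We use the Hellinger distance $d_H$, defined by $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It dominates the total variation distance and does not increase under Markov kernels, and its square is subadditive over products.

*Case 1: The first term is largest.* Use zero errors and
$$f_\pm=f_\delta\pm s_\delta(v_+-v_-).$$
For small $\delta$ these densities dominate $g_\delta$, are within $\theta$ of $f$, and have cdfs. equal to $\alpha$ at $\pm\delta$, respectively. Furthermore,
$$d_H^2(f_+,f_-)\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le\frac{4s_\delta^2}\theta.$$
This is at most $1/(4n)$ if $\delta$ is a sufficiently small multiple of $n^{-1/(2\gamma)}$.

*Case 2: The second term is largest.* Let $Z$ satisfy $\mathbf E|Z|=1$ and $\mathbf Ee^{itZ}=0$ for $|t|\ge b$, for some $b<\infty$.

A symmetric unimodal $Z$ of this kind exists. Indeed, the function $x\mapsto\int_x^\infty y^{-5}\sin^6y\,dy$ is even, decreasing on $[0,\infty)$, and $O(x^{-4})$. Its derivative $-x(\sin x/x)^6$ has a Fourier transform supported in $[-6,6]$, so the same is true of the function itself. It remains to normalize and rescale.

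Let $\nu_+=\nu_-$ be the law of $\eta Z$. Fix $0<a<a'<\gamma/b$ and put
$$\ell=\eta\log(1/\eta),\qquad\delta=a\ell,\qquad D=a'b\log(1/\eta).$$
Take the image of $\mu_D$ from Lemma 3 under $x\mapsto\eta x/b$, convolve it with $U_{(a'-a)\ell}$, and multiply it by $s_\delta/\kappa_D$. The result has an odd density $\lambda$ that vanishes on $(-\delta,\delta)$ and satisfies $\int_\delta^\infty\lambda=s_\delta$. Its Fourier transform vanishes on $[-b/\eta,b/\eta]$, so $\lambda*\nu_\pm=0$. By Lemma 3, as $\eta\to0$,
$$\|\lambda\|_1\le\frac{2s_\delta}{\kappa_D}=O\big(\eta^{\gamma-a'b}\log^{\gamma+2}(1/\eta)\big)\to0.\tag{S.6}$$
Set
$$f_\pm=f_\delta+|\lambda|\pm\lambda-\tfrac12\|\lambda\|_1(v_-+v_+).$$
For small $\eta$ these are probability densities that dominate $g_\delta$ and are within $\theta$ of $f$. On $[-\delta,\delta]$ their cdfs. differ from that of $f_\delta$ by $\mp s_\delta$, so $q(f_\pm)=\pm\delta$. Since $f_+-f_-=2\lambda$, the two laws of the data coincide.

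*Case 3: The third term is largest.* Then $m<\infty$. Let $\Pi_p$ be the law of a sum of a Poisson$(p)$ number of independent $U_{4\delta}$-distributed jumps. Then $\Pi_p*\Pi_{p'}=\Pi_{p+p'}$ and $\Pi_p\in\mathcal N(2\delta p)$. The law $\Pi_p$ is symmetric and unimodal, because mixtures and convolutions of symmetric unimodal laws have these properties.

We place a fixed amount of mass just to the left of the quantile:
$$f_-=f_\delta-s_\delta(v_+-v_-)+\frac\theta4\Big(\frac1\delta I_{[-2\delta,-\delta]}-v_-\Big).$$
For small $\delta$ this density dominates $g_\delta$, and $\|f_--f\|_1\le\theta/2+o(1)$. Its cdf. $F_-$ satisfies $F_-(-\delta)=\alpha$ and $F_-(\delta)=\alpha+2s_\delta$. Also $F_-(5\delta)-F_-(\delta)\to0$, since $f_\delta\to f$ in $L^1$.

Now add an independent $\Pi_\Delta$-distributed variable. A point of $[-2\delta,-\delta]$ moves beyond $\delta$ if there is exactly one jump and this jump exceeds $3\delta$. A point beyond $5\delta$ needs at least two jumps to reach $(-\infty,\delta]$. Therefore
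$$(F_-*\Pi_\Delta)(\delta)\le\alpha+2s_\delta-\frac{\theta\Delta e^{-\Delta}}{32}+\Delta\big(F_-(5\delta)-F_-(\delta)\big)+\Delta^2.$$
For $\Delta=\Delta_0:=128c''(2\delta)^\gamma/\theta$ and small $\delta$, the right side is less than $\alpha$. The left side is continuous in $\Delta$ and exceeds $\alpha$ at $\Delta=0$. So it equals $\alpha$ for some $\Delta\in(0,\Delta_0)$.

With this $\Delta$ let $f_+=f_-*\Pi_\Delta$. Then $f_+\ge e^{-\Delta}g_\delta$ and $\|f_+-f_-\|_1\le2\Delta$. For small $\delta$ we have $e^{-\Delta}c''>c$, so $f_+\in\mathcal G$ with $q(f_+)=\delta$, and $\|f_\pm-f\|_1\le\theta$.

Put $p=\eta/(2\delta)$. If $\delta$ is a sufficiently small multiple of $\min\{\eta^{1/(\gamma+1)},(\eta/m)^{1/(2\gamma+1)}\}$, then
$$\Delta_0\le p\qquad\text{and}\qquad m\Delta_0^2/p\le1/4.$$
Choose $\nu_-=\Pi_p$ and $\nu_+=\Pi_{p-\Delta}$. Both belong to $\mathcal N(\eta)$, and $f_+*\nu_+=f_-*\nu_-$. Hence only the calibration sample can distinguish the two hypotheses. Comparing the Poisson numbers of jumps gives
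$$d_H^2(\nu_+,\nu_-)\le2-2\exp\Big(-\tfrac12\big(\sqrt p-\sqrt{p-\Delta}\big)^2\Big)\le\frac{\Delta^2}p.$$
So the laws of the data have Hellinger distance at most $1/2$. □

In the situation of Lemma 4 the events $\{|\tilde q-q(f_\pm)|<\delta\}$ are disjoint. Thus for every estimator $\tilde q$, at least one choice of sign gives
$$\mathbf P_{f_\pm,\nu_\pm}\{|\tilde q-q(f_\pm)|\ge\delta\}\ge1/4.\tag{S.7}$$
Fixing any $f\in\mathcal G$ and $\theta=1$ proves part (a).

For part (b) we iterate the lemma, a standard way to obtain a lower bound at a single distribution. Start with any $f_0\in\mathcal G$, $n_0=1$, and $\theta_1=1$. In step $j\ge1$ apply Lemma 4 to $(f_{j-1},\theta_j)$, and call its constants $c_{1,j}$ and $r_{0,j}$. Choose $n_j>n_{j-1}$ with
$$r_{n_j}\le r_{0,j},\qquad\rho_{n_j}\le c_{1,j}/2,\qquad\eta_{n_j}\le2^{-j}.$$
Let $(f_j,\nu_{n_j})$ be a member of the resulting pair for which $\tilde q_{n_j}$ satisfies (S.7). The corresponding $\delta_j$ is at least $2\rho_{n_j}r_{n_j}$. Put
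$$\theta_{j+1}=\min\{\theta_j/2,\ \delta_j/4,\ 1/(16n_j)\}.$$

Since $\sum_{i>j}\theta_i\le2\theta_{j+1}$, the $f_j$ converge in $L^1$ to a density $f$, and the $q(f_j)$ converge to a number $q$, with
$$\|f-f_j\|_1\le\frac1{8n_j},\qquad|q-q(f_j)|\le\frac{\delta_j}2.$$
The cdfs. converge uniformly to the continuous cdf. $F$ of $f$. So $F(q)=\alpha$ and (1.2) holds, which means that $F\in\mathcal F$ with quantile $q$.

At sample size $n_j$, replacing $f_j$ by $f$ changes probabilities by at most $n_j\|f-f_j\|_1\le1/8$. By (S.7),
$$\mathbf P_{F,\nu_{n_j}}\{|\tilde q_{n_j}-q|\ge\rho_{n_j}r_{n_j}\}\ge1/8\quad\text{for all }j.$$
Use zero errors for all other $n$. The averages in (1.1) then have summable expectations, so (1.1) holds. □

For Remark 2, let $\gamma>1$. In Case 2 choose $f$ bounded and $a'<(\gamma-1)/b$. Then $\|\lambda\|_\infty\le s_\delta/(\kappa_D(a'-a)\ell)$, which tends to zero by (S.6). So the densities $f_\pm$ are uniformly bounded.

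### S5. Proof of Theorem 4

(a) Choose $\gamma/a<b'<b''<b$ and put
$$T=b'/\eta_n,\qquad T'=b''/\eta_n,\qquad s=\eta_n,\qquad d=\gamma\ell_n/b'.$$
Take $w$ from (S.5) with $\nu=\nu_n$. It is a dilation of a fixed measure, so $\|w\|$ does not depend on $n$. With $K$ from Lemma 2, define $G=\bar F_n*K*w$ and $\tilde q_n=\inf\{x:G(x)\ge\alpha\}$. By Lemma 2,
$$\|G-F*K\|_\infty\le\tau:=\|w\|\,\|\bar F_n-F*\nu_n\|_\infty+\eta_n^\gamma/b'.$$
Thus (S.2) holds with $h=d+s=(\gamma/b'+o(1))\ell_n$. By (S.1), $\tau^{1/\gamma}=O_{\mathbf P}(n^{-1/(2\gamma)}+\eta_n)=o_{\mathbf P}(\ell_n)$, uniformly in $F$. Since $\gamma/b'<a$, Lemma 1 gives the assertion.

(b) The construction in Case 2 of Lemma 4 works for the given $Z$, every $0<a<\gamma/b$, and all small $\eta$. It yields two members of $\mathcal F$ with quantiles $\pm a\ell_n$ and the same law of the data. Every estimator misses one of these quantiles by at least $a\ell_n$ with probability at least $1/2$. □

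### S6. Proof of Corollary 2

Let $I$ be the integral term of the inequality, including the factor $1/\pi$. Fix $0<T_1<T$, and apply Lemma 2 with $V=V_{T_1,T}$, $s=1/T_1$, and $d=(\log T)/T_1$. By (S.4), $\|(F-G)*K*V\|_\infty\le I$. Hence $\|(F-G)*K\|_\infty\le I+2/T$, and (S.3) gives
$$L(F,G)\le\max\Big\{I+\frac2T,\ \frac{2(1+\log T)}{T_1}\Big\}.$$
Letting $T_1\uparrow T$ proves the inequality.

For the lower bound fix $0<a<1$, and let $D=a\log T$ with $T$ large. Let $\mu$ be the image of $\mu_D$ under $x\mapsto x/T$. Its positive and negative parts have the same mass, which is at most $1$. Normalize them to probability measures, with cdfs. $G$ and $F$, respectively. Their characteristic functions agree on $[-T,T]$.

On $(-D/T,D/T)$ both cdfs. are constant, and $F-G\ge\kappa_D$ there. Therefore $L(F,G)\ge\min\{\kappa_D,2D/T\}$. By Lemma 3 this minimum equals $2a(\log T)/T$ for large $T$. Since $a<1$ was arbitrary, the proof is complete. □

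## References

Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

Dattner, I., Goldenshluger, A., and Juditsky, A. (2011). On deconvolution of distribution functions. *Ann. Statist.* **39**, 2477-2501.

Dattner, I., Reiß, M., and Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli* **22**, 143-192.

Deely, J. J. and Kruse, R. L. (1968). Construction of sequences estimating the mixing distribution. *Ann. Math. Statist.* **39**, 286-288.

Delaigle, A. (2008). An alternative view of the deconvolution problem. *Statist. Sinica* **18**, 1025-1045.

Eremenko, A. and Yuditskii, P. (2007). Uniform approximation of sgn $x$ by polynomials and entire functions. *J. Anal. Math.* **101**, 313-324.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257-1272.

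Feldman, D. and Tucker, H. G. (1966). Estimation of non-unique quantiles. *Ann. Math. Statist.* **37**, 451-457.

Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. *Ann. Statist.* **36**, 2110-2134.

Hansmann, M. and Kohler, M. (2017). Estimation of quantiles from data with additional measurement errors. *Statist. Sinica* **27**, 1661-1673.

Jochmans, K. and Weidner, M. (2018). Inference on a distribution from noisy draws. arXiv:1803.04991.

Logan, B. F. (1965). *Properties of High-Pass Signals*. Doctoral thesis, Columbia University.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269-1283.

Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.* **7**, 307-330.

van der Maas, G. J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.* **25**, 121-124.

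Zaitsev, A. Yu. (1987). On the logarithmic factor in smoothing inequalities for Lévy and Lévy–Prokhorov distances. *Theory Probab. Appl.* **31**, 691-693.

Zolotarev, V. M. (1971). Estimates of the difference between distributions in the Lévy metric. *Proc. Steklov Inst. Math.* **112**, 232-240.
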